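\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\gap}{\triangle^s}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Stability Bounds for the Primal and Strong\\ Primal-Dual Risks of Minimax Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal risk and the strong primal-dual (PD) risk evaluate a minimax learner against an opponent who replies to the trained model. Existing results that bound them through algorithmic stability require smoothness. Without strong concavity, the best of these gives a generalization error of $O(\sqrt\epsilon)$ for an $\epsilon$-argument-stable algorithm. We determine the exact dimension-free rates. First, $O(\sqrt\epsilon)$ holds with neither smoothness nor strong concavity, in expectation and with high probability. Second, for smooth problems and stability in mean square, the rate improves to $O(\epsilon^{2/3}+n^{-1/2})$, where $n$ is the sample size. We prove matching lower bounds for both rates. We then study stochastic gradient descent ascent with replacement on convex-concave problems. In the smooth case, its strong PD risk has the optimal order $n^{-1/2}$. In the nonsmooth case, its worst-case strong PD risk under the best constant step size and stopping time is $\Theta(n^{-1/3})$, although its weak PD risk can be made $O(n^{-1/2})$.
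\end{abstract}

\section{Introduction}

Adversarial training, robust optimization and AUC maximization all fit a model by playing a zero-sum game on a training sample. The game is usually solved by stochastic gradient descent ascent (SGDA), whose convergence on convex-concave objectives is well understood \citep{nemirovski2009}. Once examples are reused, however, convergence on the sample says little about performance on new data.

\citet{lei2021} studied this question through algorithmic stability. Their first main theorem shows that an $\epsilon$-stable algorithm has weak primal-dual (PD) generalization error $O(\epsilon)$, from which they derive a weak PD risk of $O(n^{-1/2})$ for SGDA. In the weak risk, the opponent must choose a reply without seeing the trained model. For the primal and strong PD risks, where the opponent does see it, their theorem needs both smoothness and strong concavity, and they asked whether strong concavity can be dropped. \citet{ozdaglar2022} dropped it and obtained $O(\sqrt\epsilon)$ for smooth problems. As far as we know, this is still the best general result; see also the discussion in \citet{bassily2023}. It leaves open whether smoothness is needed, whether the square root is needed, and how large the strong PD risk of SGDA is.

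This paper answers the three questions. Table~\ref{tab:summary} compares the results with earlier ones.

\smallskip\noindent 1. We remove both smoothness and strong concavity from the connection between stability and generalization. For Lipschitz objectives that are concave in the dual variable, the primal generalization error is $O(\sqrt\epsilon)$. The proof constructs an approximate best response whose Lipschitz constant does not depend on the dimension.

\smallskip\noindent 2. For smooth objectives and algorithms that are stable in mean square, which includes all stable deterministic algorithms, we improve $O(\sqrt\epsilon)$ to $O(\epsilon^{2/3}+n^{-1/2})$. We show that both of our rates are sharp, and that the improvement fails if either of its two hypotheses is removed.

\smallskip\noindent 3. For smooth convex-concave problems, we show that SGDA has strong PD risk $O(n^{-1/2})$, under the assumptions that \citet{lei2021} use for the weak risk. For nonsmooth problems we prove the rate $O(n^{-1/3})$, and show that no constant step size and stopping time can do better.

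\smallskip
After reviewing the literature in Section~\ref{sec:work}, we fix the setting in Section~\ref{sec:problem}. Section~\ref{sec:stab} treats general stable algorithms and Section~\ref{sec:sgda} treats SGDA. All proofs are in the appendix.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|c|c|c|c|}
\hline
Algorithm & Reference & Assumption & Measure & Rate\\\hline
$\epsilon$-stable & \citet{lei2021} & $\rho$-SC, S & Primal generalization & $O((1+1/\rho)\epsilon)$\\
$\epsilon$-stable & \citet{ozdaglar2022} & C, S & Primal generalization & $O(\sqrt\epsilon)$\\
$\epsilon$-stable & Theorems \ref{thm:gen}, \ref{thm:genlow} & C & Primal generalization & $\Theta(\sqrt\epsilon)$\\
$\epsilon$-stable (m.s.) & Theorems \ref{thm:gen}, \ref{thm:genlow} & C, S & Primal generalization & $\Theta(\epsilon^{2/3}+n^{-1/2})$\\\hline
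SGDA & \citet{lei2021} & C-C & Weak PD risk & $O(n^{-1/2})$\\
SGDA & \citet{lei2021} & C-C, $\rho$-SC, S & H.P. excess primal risk & $O(\iota^2\log n/(\rho\sqrt n))$\\
SGDA & Theorem \ref{thm:sgda} & C-C, S & Strong PD risk & $O(n^{-1/2})$\\
SGDA & Theorem \ref{thm:sgda} & C-C, S & H.P. strong PD risk & $O(\sqrt{\iota/n})$\\
SGDA & Theorems \ref{thm:sgda}, \ref{thm:sgdalow} & C-C & Strong PD risk & $\Theta(n^{-1/3})$\\\hline
\end{tabular}
\caption{Comparison of rates for Lipschitz objectives. C and $\rho$-SC stand for concave and $\rho$-strongly concave in the dual variable, C-C for convex-concave, S for smooth, and m.s. for mean square. H.P. bounds hold with probability $1-\delta$, and $\iota=\log(e/\delta)$. The first block assumes $2/n\le\epsilon\le1$. The second uses tuned parameters.}
\label{tab:summary}
\end{table}

\subsection{Related Work}\label{sec:work}

We begin with generalization for minimax problems. \citet{zhang2021} analyzed empirical saddle points, and \citet{farnia2021} analyzed gradient and proximal methods. Faster rates are known under strong convexity-concavity or strong monotonicity \citep{li2022,zhao2024}. Without such curvature, recent stability analyses continue to use the weak PD risk \citep{zeng2026}. A strong PD risk of order $n^{-1/2}$ is attained by single-pass methods \citep{nemirovski2009} and, up to logarithms, by recursive regularization on disjoint batches \citep{bassily2023}. These two results do not cover SGDA on a reused sample or general stable algorithms.

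We next turn to stability in minimization, which was developed by \citet{bousquet2002} and applied to stochastic gradient descent (SGD) by \citet{hardt2016} and \citet{bassily2020}. Moment bounds were obtained by \citet{feldman2018} and \citet{bousquet2020}, and \citet{lei2023} used stability to compare empirical and population gradients. \citet{nguyen2026} proved a moment inequality in Hilbert space with no factor $\log n$, and our high-probability bounds rely on it. Our lower bounds borrow two ideas from stochastic convex optimization: losses with directions that distinguish the sample from the population \citep{shalev2010,feldman2016}, and iterates that memorize the sample and are then steered by a maximum of affine functions \citep{amir2021,livni2024,vansover2025}.

\section{Problem Formulation}\label{sec:problem}

Let $\W$ and $\V$ be compact convex subsets of Euclidean spaces, each containing the origin. Write $u=(w,v)\in\U=\W\times\V$, and let $B>0$ satisfy $\|u\|\le B$ on $\U$. All norms are Euclidean. Given a loss $f$ and an i.i.d.\ sample $S=(z_1,\dots,z_n)$, the population and empirical objectives are
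\[
F(w,v)=\E_z f(w,v;z),\qquad F_S(w,v)=\frac1n\sum_{i=1}^n f(w,v;z_i).
\]
The goal is to solve $\min_w\max_vF(w,v)$. An algorithm returns $A(S)=(A_w(S),A_v(S))\in\U$, possibly using a random seed independent of $S$. We assume measurability and integrability throughout.

\begin{definition}[Risks]
The primal risk and the strong PD risk are
\[
R(w)=\max_{v\in\V}F(w,v),\qquad \gap(w,v)=\max_{v'\in\V}F(w,v')-\min_{w'\in\W}F(w',v).
\]
Replacing $F$ by $F_S$ defines $R_S$ and $\gap_S$. The differences $R-R_S$ and $\gap-\gap_S$ at the output of $A$ are its primal and strong PD generalization errors.
\end{definition}

The weak PD risk is $\max_{v'}\E F(A_w(S),v')-\min_{w'}\E F(w',A_v(S))$, which is at most $\E\gap(A(S))$. The strong PD risk also dominates the excess primal risk:
\begin{equation}\label{eq:dom}
R(w)-\min_{w'} R(w')\le\gap(w,v).
\end{equation}

\begin{assumption}\label{ass:lip}
For every $z$, the loss $f(w,v;z)$ is $G$-Lipschitz in $w$ and $G$-Lipschitz in $v$. Wherever gradients are used, $\|\nabla_wf\|\le G$ and $\|\nabla_vf\|\le G$.
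\end{assumption}

\begin{assumption}\label{ass:smooth}
For every $z$, the loss is differentiable and $u\mapsto(\nabla_wf(u;z),\nabla_vf(u;z))$ is $L$-Lipschitz on $\U$.
\end{assumption}

We call $f$ convex-concave if, for every $z$, it is convex in $w$ and concave in $v$. For a nonsmooth convex-concave loss, $\nabla_wf$ and $\nabla_vf$ denote a fixed choice of subgradient and supergradient, which is part of the problem. For $\delta\in(0,1)$ we write $\iota=\log(e/\delta)$. In a bound that displays $G$ and $B$, the notation $O(\cdot)$ hides only a universal constant. In other rates, $G$, $L$ and $B$ are treated as constants. No bound depends on the dimension.

\section{Connecting Stability and Generalization}\label{sec:stab}

Two samples are neighbors if they differ in at most one position. In the following definition, both runs of the algorithm use the same seed.

\begin{definition}[Argument Stability]
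Let $\epsilon>0$. An algorithm $A$ is $\epsilon$-argument-stable
\begin{enumerate}[label=(\alph*),nosep]
\item \emph{in expectation} if $\E_A\|A(S)-A(S')\|\le\epsilon$ for all neighbors $S,S'$;
\item \emph{in mean square} if $\E_A\|A(S)-A(S')\|^2\le\epsilon^2$ for all neighbors $S,S'$;
\item \emph{almost surely} if, for almost every seed, $\|A(S)-A(S')\|\le\epsilon$ for all neighbors $S,S'$.
\end{enumerate}
\end{definition}

The three notions coincide for deterministic algorithms. Our main theorem is proved in Appendix~\ref{app:gen}. Parts (a) and (b) need no smoothness, Part (c) gives the faster rate in the smooth case, and Part (d) covers the strong PD risk. Convexity in $w$ is needed only in Part (d).

\begin{theorem}\label{thm:gen}
Let Assumption~\ref{ass:lip} hold, and let $v\mapsto F(w,v)$ be concave for every $w$.
\begin{enumerate}[label=(\alph*)]
\item If $A$ is $\epsilon$-argument-stable in expectation, then
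\[
\E\big[R(A_w(S))-R_S(A_w(S))\big]\le 2G\sqrt{2B\epsilon}+G\epsilon .
\]
\item If $A$ is $\epsilon$-argument-stable almost surely and $|f|\le M$, then with probability at least $1-\delta$,
\[
R(A_w(S))-R_S(A_w(S))\le O\Big(G\sqrt{B\epsilon\iota}+G\epsilon\iota+M\sqrt{\iota/n}\Big).
\]
\item If $A$ is $\epsilon$-argument-stable in mean square, Assumption~\ref{ass:smooth} holds, and $v\mapsto f(w,v;z)$ is concave for all $w,z$, then
\[
\E\big[R(A_w(S))-R_S(A_w(S))\big]\le LB^{4/3}\Big(\epsilon+\frac{2G}{Ln}\Big)^{2/3}+(G+LB)\epsilon+\frac{GB}{\sqrt n}.
\]
\item If $f$ is convex-concave, Parts (a)--(c) also hold for $\gap(A(S))-\gap_S(A(S))$. The right-hand sides in Parts (a) and (c) are doubled. In Part (b), no bound on $|f|$ is needed and $M$ is replaced by $GB$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 1 of \citet{lei2021} gives $(1+L/\rho)G\epsilon$ in expectation for smooth and $\rho$-strongly concave problems. This is the better bound when $L/\rho$ is small, but it is vacuous if either assumption fails, as is its high-probability version. Lemma 1 of \citet{ozdaglar2022} gives $2B\sqrt{GL\epsilon}+G\epsilon$ in our notation. Part (a) has the same order with no dependence on $L$. Under smoothness and stability in mean square, Part (c) has a smaller order whenever $1/n\ll\epsilon\ll1$.
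\end{remark}

\begin{remark}
The difficulty is that the best response to a stable $w$ need not be stable. Adding a quadratic regularizer makes it Lipschitz in $w$ if $f$ is smooth. Otherwise it is only $\frac12$-H\"older, which leads to $\epsilon^{1/3}$. For Part (a) we instead average exact best responses to nearby points, with weights chosen by a convex program. For Part (c) we bound the population objective by an average of tangent planes. With a regularizer of strength $\lambda$, the best response moves by about $\epsilon/\lambda$, but the slopes of these planes move by only about $\epsilon/\sqrt\lambda$. Balancing $\lambda+\epsilon/\sqrt\lambda$ gives the exponent $2/3$.
\end{remark}

The next theorem, proved in Appendix~\ref{app:genlow}, shows that the rates in expectation are sharp.

\begin{theorem}\label{thm:genlow}
Let $2/n\le\epsilon\le1$. In each case below there are a convex-concave problem with $G=3$ and $B=\sqrt2$, and an algorithm whose expected primal and strong PD generalization errors are both at least the stated value.
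\begin{enumerate}[label=(\alph*),nosep]
\item The algorithm is deterministic and $\epsilon$-argument-stable, and the value is $\sqrt\epsilon/6$.
\item Assumption~\ref{ass:smooth} holds with $L=3$, the algorithm is $\epsilon$-argument-stable in expectation, and the value is $\sqrt\epsilon/6$.
\item Assumption~\ref{ass:smooth} holds with $L=3$, the algorithm is deterministic and $\epsilon$-argument-stable, and the value is $\max\{\epsilon^{2/3},n^{-1/2}\}/6$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) show that Theorem~\ref{thm:gen}(c) needs both smoothness and the stronger notion of stability.

\section{SGDA: Convex-Concave Case}\label{sec:sgda}

Let $g(u;z)=(\nabla_wf(u;z),-\nabla_vf(u;z))$. SGDA with step size $\eta$ starts at $u_1=0$, draws $i_1,i_2,\dots$ independently and uniformly from $[n]=\{1,\dots,n\}$, and computes
\begin{equation}\label{eq:sgda}
u_{t+1}=\mathrm{Proj}_{\U}\big(u_t-\eta g(u_t;z_{i_t})\big),\qquad \bar u_T=(\bar w_T,\bar v_T)=\frac1T\sum_{t=1}^Tu_t .
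\end{equation}

\subsection{Population Risks}

The following bounds are proved in Appendix~\ref{app:sgda}. By \eqref{eq:dom}, they also apply to the excess primal risk.

\begin{theorem}[Strong PD risk]\label{thm:sgda}
Let $f$ be convex-concave and let Assumption~\ref{ass:lip} hold. Each displayed bound holds with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*)]
\item For all $\eta$ and $T$,
\[
\gap(\bar u_T)=O\Big(\frac{B^2}{\eta T}+G^2\eta\sqrt{T\iota}+G\sqrt{\frac{GB\eta T\iota}{n}}\Big).
\]
The same bound with $\iota=1$ holds in expectation. In particular, $\eta\asymp1/n$ and $T\asymp n^{4/3}$ give $\E\gap(\bar u_T)=O(n^{-1/3})$.
\item Let Assumption~\ref{ass:smooth} hold, let $T\ge n$, and put $\kappa=G(G+LB)\exp(L^2\eta^2T/2)$. Then
\[
\gap(\bar u_T)=O\Big(\frac{B^2}{\eta T}+GB\sqrt{\frac\iota n}+\kappa\eta\iota\Big(\frac Tn+\log\frac n\delta\Big)\Big).
\]
The same bound, with $\iota=1$ and without the term $\log(n/\delta)$, holds in expectation. In particular, $T\asymp n$ and $\eta\asymp T^{-1/2}$ give $\E\gap(\bar u_T)=O(n^{-1/2})$. The choices $T\asymp n\log(en/\delta)$ and $\eta T\asymp\sqrt{n/\iota}$ give $\gap(\bar u_T)=O(\sqrt{\iota/n})$ with probability at least $1-\delta$.
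\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) upgrades Theorem 3(b) of \citet{lei2021} from the weak to the strong PD risk, with the same assumptions, parameters and rate. It also removes strong concavity from their Theorem 4. Combining their stability estimate with the bound of \citet{ozdaglar2022} gives only $O(n^{-1/3})$ after tuning. Part (b) is better than what stability alone can give, by Theorem~\ref{thm:genlow}(c). The reason is that SGDA controls a linearized gap, whose generalization can be reduced to that of gradients in the sense of \citet{lei2023}.
\end{remark}

\subsection{Lower Bounds}

In the nonsmooth case the same upgrade is impossible. Let $\Err(n,\eta,T)$ be the supremum of $\E[R(\bar w_T)]-\min R$ over all convex-concave problems, of any finite dimension, that satisfy Assumption~\ref{ass:lip} with $G=3$ and have $B=\sqrt2$. The next theorem is proved in Appendix~\ref{app:sgdalow}.

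\begin{theorem}[Excess primal risk]\label{thm:sgdalow}
Put $\sigma=\eta\sqrt T$. There is a universal constant $c>0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $\eta T\ge1$, then $\Err(n,\eta,T)\ge\frac14\min\{\sqrt{\eta T/n},\,n^{-1/4}\}-9\sigma$.
\item If $T\ge2$, then $\Err(n,\eta,T)\ge c\min\{1,T/n\}\min\{\sigma,1/\sigma\}$. If $T\ge4n\log(2n)$, then also $\Err(n,\eta,T)\ge c\min\{\sigma,1\}$.
\item For all $n,T\ge1$ and $\eta>0$, we have $\Err(n,\eta,T)\ge cn^{-1/3}$.
\end{enumerate}
\end{theorem}

With Theorem~\ref{thm:sgda}(a) and \eqref{eq:dom}, this gives $\inf_{\eta,T}\Err(n,\eta,T)=\Theta(n^{-1/3})$, and the same rate for the strong PD risk.

\begin{remark}
For $T=n^2$ and $\eta=T^{-3/4}$, \citet{lei2021} obtain weak PD risk $O(n^{-1/2})$. By Part (a) and Theorem~\ref{thm:sgda}(a), the worst-case strong PD risk at these parameters is $\Theta(n^{-1/4})$. For $T=n$ and $\eta=n^{-1/2}$, Part (b) gives a constant lower bound, whereas one pass without replacement achieves $O(n^{-1/2})$. The second claim in Part (b) concerns minimization only. It is due to \citet{vansover2025} for $T$ up to $n^2\log n$, in dimension $O(n)$; we include a short proof to cover all $T$. Part (a) has no analogue in minimization, where multi-pass SGD attains $O(n^{-1/2})$ \citep{bassily2020}.
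\end{remark}

\section{Conclusion}

Without strong concavity, $\epsilon$-argument stability yields a primal generalization error of order $\sqrt\epsilon$. Under smoothness and stability in mean square, the order is $\epsilon^{2/3}+n^{-1/2}$. Both rates are sharp. The strong PD risk of tuned SGDA has order $n^{-1/2}$ on smooth convex-concave problems and $n^{-1/3}$ on nonsmooth ones.

Some questions remain. Our lower bounds use very high dimension, and we do not know whether polynomial dimension suffices. Theorem~\ref{thm:sgdalow} covers only constant step sizes and uniform averaging. We have also proved the $\epsilon^{2/3}$ rate only in expectation.

\appendix

\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

Write $w_S=A_w(S)$. Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$, and let $\E_i$ denote integration over $z_i$ alone.

\subsection{Proof of Part (a)}

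The key step is the following lemma. \citet{foster2018} construct Lipschitz approximate best responses for quasi-concave payoffs, with a constant exponential in the dimension. Our construction uses concavity to avoid any dependence on the dimension. It is in the spirit of convex-analytic proofs of Kirszbraun's extension theorem, such as that of \citet{azagra2018}.

\begin{lemma}\label{lem:reply}
Let $F$ be continuous, $G$-Lipschitz in $w$ and concave in $v$. For every $s>0$ there is a $(1/s)$-Lipschitz map $V:\W\to\V$ such that $F(w,V(w))\ge R(w)-2GBs$ for all $w\in\W$.
\end{lemma}

\begin{proof}
Let $K$ be the convex hull of the compact set $\{(x,v,\|x\|^2):x\in\W,\ v\in\V,\ F(x,v)=R(x)\}$. For $w\in\W$, choose a minimizer over the compact set $K$ of the convex function
\[
\Psi_w(x,v,c)=\big(c-2\ip xw+\|w\|^2\big)+\|x-w\|^2+s^2\|v\|^2,
\]
and let $V(w)$ be its second component.

Let $(x,v,c)$ and $(x',v',c')$ be the minimizers for $w$ and $w'$. Optimality of the first gives
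\[
c'-c+2\ip{x-2w}{x'-x}+2s^2\ip v{v'-v}\ge0 .
\]
Adding the corresponding inequality for the second, we get
\[
s^2\|v-v'\|^2\le2\ip{w-w'}{x-x'}-\|x-x'\|^2\le\|w-w'\|^2 .
\]
Thus $V$ is $(1/s)$-Lipschitz.

Next, write the minimizer for $w$ as a convex combination $\sum_j\lambda_j(x_j,v_j,\|x_j\|^2)$ with $F(x_j,v_j)=R(x_j)$. At this point, the first bracket in $\Psi_w$ equals $\sum_j\lambda_j\|x_j-w\|^2$. If $v^*$ maximizes $F(w,\cdot)$, it follows that
\[
\sum_j\lambda_j\|x_j-w\|^2\le\Psi_w(w,v^*,\|w\|^2)=s^2\|v^*\|^2\le s^2B^2 .
\]
Both $R$ and $F(\cdot,v_j)$ are $G$-Lipschitz. Concavity and the Cauchy--Schwarz inequality therefore give
\[
F(w,V(w))\ge\sum_j\lambda_jF(w,v_j)\ge R(w)-2G\sum_j\lambda_j\|x_j-w\|\ge R(w)-2GBs.\qedhere
\]
\end{proof}

The map $V$ does not depend on the sample. Put $\ell(w;z)=f(w,V(w);z)$, which is $G(1+1/s)$-Lipschitz in $w$. Since $R_S(w)\ge F_S(w,V(w))$, every $w\in\W$ satisfies
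\begin{equation}\label{eq:reduce}
R(w)-R_S(w)\le2GBs+\E_z\ell(w;z)-\frac1n\sum_{i=1}^n\ell(w;z_i).
\end{equation}
The model $w_{S^{(i)}}$ is independent of $z_i$ and has the same law as $w_S$. Hence
\[
\E[R(w_S)-R_S(w_S)]\le2GBs+\frac1n\sum_{i=1}^n\E\big[\ell(w_{S^{(i)}};z_i)-\ell(w_S;z_i)\big]\le2GBs+G(1+1/s)\epsilon .
\]
Taking $s=\sqrt{\epsilon/(2B)}$ proves Part (a).

\subsection{Proof of Part (b)}

We use the following inequality of \citet[Section 2.1]{nguyen2026}. Suppose that $\phi_1(S),\dots,\phi_n(S)$ take values in a Hilbert space, that $\E_i\phi_i=0$ and $\|\E[\phi_i\mid z_i]\|\le M$, and that changing one $z_j$ with $j\ne i$ moves $\phi_i$ by at most $\beta$. Then, for all $r\ge2$,
\begin{equation}\label{eq:nn}
\Big(\E\Big\|\sum_i\phi_i\Big\|^r\Big)^{1/r}\le15rn\beta+2M\sqrt{rn}.
\end{equation}
We need its standard consequence, obtained by the reduction of \citet{bousquet2020}.

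\begin{lemma}\label{lem:conc}
Let $H(S;z)$ be vector-valued with $\|H\|\le M$. Suppose that $\|H(S;z)-H(S';z)\|\le\beta$ for all $z$ and all neighbors $S,S'$. Then with probability at least $1-\delta$,
\[
\Big\|\E_zH(S;z)-\frac1n\sum_iH(S;z_i)\Big\|=O\big(\beta\iota+M\sqrt{\iota/n}\big).
\]
\end{lemma}

\begin{proof}
The functions $\phi_i=\E_{z_i'}[\E_zH(S^{(i)};z)-H(S^{(i)};z_i)]$ satisfy the hypotheses of \eqref{eq:nn} with $2M$ and $2\beta$. Their average is within $2\beta$ of the vector in question. Apply Markov's inequality with $r=2\iota$.
\end{proof}

Fix the seed and apply the lemma to $H(S;z)=\ell(w_S;z)$, with $\beta=G(1+1/s)\epsilon$. Part (b) follows from \eqref{eq:reduce} with $s=\sqrt{\epsilon\iota/B}$.

\subsection{Proof of Part (c)}

The next lemma is a version of a known second-moment argument \citep{bousquet2020,lei2023}.

\begin{lemma}\label{lem:second}
If $Y_1(S),\dots,Y_n(S)$ are vectors of norm at most $M$, then
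\[
\E\Big\|\frac1n\sum_j(Y_j-\E_jY_j)\Big\|^2\le\frac{M^2}n+\frac1{2n^2}\sum_i\sum_{j\ne i}\E\|Y_j(S)-Y_j(S^{(i)})\|^2 .
\]
\end{lemma}

\begin{proof}
The operators $D_j=\mathrm{Id}-\E_j$ are commuting orthogonal projections on $L^2$. Hence $\E\|D_jY_j\|^2\le M^2$, and for $i\ne j$,
\[
\E\ip{D_iY_i}{D_jY_j}=\E\ip{D_jY_i}{D_iY_j}\le\tfrac12\E\|D_jY_i\|^2+\tfrac12\E\|D_iY_j\|^2 .
\]
Sum over $i,j$ and use $\E\|D_iY_j\|^2=\frac12\E\|Y_j(S)-Y_j(S^{(i)})\|^2$.
\end{proof}

We may assume that $\V$ has nonempty interior, by passing to its linear span and projecting $\nabla_vf$ onto that span. The Baillon--Haddad theorem states that a convex function $\psi$ with $L$-Lipschitz gradient on an open convex set satisfies $\|\nabla\psi(v)-\nabla\psi(v')\|^2\le L\ip{\nabla\psi(v)-\nabla\psi(v')}{v-v'}$ there \citep{wachsmuth2023}. By continuity, for all $v,v'\in\V$,
\begin{equation}\label{eq:coco}
\|\nabla_vf(w,v;z)-\nabla_vf(w,v';z)\|^2\le L\ip{\nabla_vf(w,v;z)-\nabla_vf(w,v';z)}{v'-v}.
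\end{equation}
For $\lambda>0$, let $v_S$ maximize $F_S(w_S,v)-\frac\lambda2\|v\|^2$ over $\V$, and define
\[
Y_j(S)=\nabla_vf(w_S,v_S;z_j),\qquad c_j(S)=f(w_S,v_S;z_j)-\ip{Y_j(S)}{v_S},\qquad \Delta_j=\|w_S-w_{S^{(j)}}\|.
\]

We first bound the population risk by tangent planes. The $j$-th example of $S^{(j)}$ is $z_j'$. By concavity, for every $v\in\V$,
\[
f(w_S,v;z_j')\le G\Delta_j+f(w_{S^{(j)}},v;z_j')\le G\Delta_j+c_j(S^{(j)})+\ip{Y_j(S^{(j)})}v .
\]
Integrating over $z_j'$ and averaging over $j$ gives
\[
F(w_S,v)\le\frac1n\sum_j\big(G\,\E_{z_j'}\Delta_j+\E_jc_j+\ip{\E_jY_j}v\big).
\]
On the other hand, the optimality of $v_S$ gives
\[
\frac1n\sum_j\big(c_j+\ip{Y_j}v\big)\le F_S(w_S,v_S)+\lambda\ip{v_S}{v-v_S}\le R_S(w_S)+\frac{\lambda B^2}4 .
\]
Combine these two inequalities, maximize over $v$, and take expectations. Since $\E[\E_jc_j-c_j]=0$, we obtain
\begin{equation}\label{eq:planes}
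\E[R(w_S)-R_S(w_S)]\le G\epsilon+\frac{\lambda B^2}4+B\,\E\Big\|\frac1n\sum_j(Y_j-\E_jY_j)\Big\|.
\end{equation}

We next show that the slopes are stable. Fix $i$, and abbreviate $(w,v)=(w_S,v_S)$ and $(w',v')=(w_{S^{(i)}},v_{S^{(i)}})$. Adding the optimality conditions of $v$ and $v'$ gives
\[
\ip{\nabla_vF_S(w,v)-\nabla_vF_{S^{(i)}}(w',v')}{v'-v}+\lambda\|v-v'\|^2\le0 .
\]
Let $a_j=\nabla_vf(w,v;z_j)-\nabla_vf(w,v';z_j)$. We have $\|\nabla_vF_S(w,v')-\nabla_vF_{S^{(i)}}(w',v')\|\le L\Delta_i+2G/n$, so \eqref{eq:coco} implies
\[
\frac1{nL}\sum_j\|a_j\|^2\le\Big(L\Delta_i+\frac{2G}n\Big)\|v-v'\|-\lambda\|v-v'\|^2\le\frac{(L\Delta_i+2G/n)^2}{4\lambda}.
\]
For $j\ne i$ we have $\|Y_j(S)-Y_j(S^{(i)})\|\le\|a_j\|+L\Delta_i$. Put $\tilde\epsilon=\epsilon+2G/(Ln)$. Stability in mean square and Minkowski's inequality yield
\[
\frac1{2n}\sum_{j\ne i}\E\|Y_j(S)-Y_j(S^{(i)})\|^2\le\frac{L^3\tilde\epsilon^2}{4\lambda}+L^2\epsilon^2 .
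\]
Apply Lemma~\ref{lem:second} for each seed, average over the seed, and substitute into \eqref{eq:planes}. This gives
\[
\E[R(w_S)-R_S(w_S)]\le(G+LB)\epsilon+\frac{GB}{\sqrt n}+\frac{\lambda B^2}4+\frac{BL^{3/2}\tilde\epsilon}{2\sqrt\lambda}.
\]
For $\lambda=L(\tilde\epsilon/B)^{2/3}$, the last two terms sum to $\frac34LB^{4/3}\tilde\epsilon^{2/3}$, which proves Part (c).

\subsection{Proof of Part (d)}

The strong PD generalization error is the sum of two primal generalization errors: one for $f$, and one for $-f$ with the players exchanged. This proves the claims in expectation.

For the remaining claim, let $W:\V\to\W$ be the map of Lemma~\ref{lem:reply} for the exchanged problem. Put $\ell(u;z)=f(w,V(w);z)-f(W(v),v;z)$. This loss is $2G(1+1/s)$-Lipschitz in $u$ and satisfies $|\ell|\le4GB$. Moreover,
\[
\gap(u)-\gap_S(u)\le4GBs+\E_z\ell(u;z)-\frac1n\sum_i\ell(u;z_i).
\]
Now apply Lemma~\ref{lem:conc} as in Part (b). \qed

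\section{Proof of Theorem~\ref{thm:genlow}}\label{app:genlow}

\subsection{A Stable Encoding of the Sample}\label{app:code}

Let $z$ be uniform on $[m]$, where $m\ge n$. Let $X_S\subset[m]$ be the set of values occurring in $S$; it has $n$ elements with probability at least $1-n^2/(2m)$. Fix $k\in[n]$, put $p=k/n$, and let $\J$ be the family of $k$-subsets of $[m]$. In $\R^{\J}$, with standard basis $(e_J)$, let $\Pi_z$ be the projection onto the coordinates $J$ that contain $z$. For $X\subset[m]$ with $|X|\le n$, define
\[
b(X)=\binom nk^{-1/2}\sum_{J\in\J,\ J\subset X}e_J .
\]
Then $\|b(X)\|\le1$, with equality if $|X|=n$. Also $\|\Pi_zb(X)\|^2\le\binom{n-1}{k-1}/\binom nk=p$. For all neighbors $S,S'$ and all $v\in\R^\J$, we have
\begin{align}
\|b(X_S)-b(X_{S'})\|^2&\le2p, & \E_z\|\Pi_zv\|^2&=\frac km\|v\|^2,\label{eq:code1}\\
\frac1n\sum_i\|\Pi_{z_i}v\|&\ge\sqrt p\,\ip{b(X_S)}v, & \frac1n\sum_i\|\Pi_{z_i}v\|^2&\ge p\sum_{J\subset X_S}v_J^2.\label{eq:code2}
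\end{align}
The first bound in \eqref{eq:code1} holds because at most one value is removed from $X_S$ and at most one is added. The two statements on the right hold because each $J$ has $k$ elements. For the remaining one, note that $\sum_{z\in X_S}\Pi_zb(X_S)=k\,b(X_S)$. Therefore
\[
k\ip{b(X_S)}v=\sum_{z\in X_S}\ip{\Pi_zb(X_S)}{\Pi_zv}\le\sqrt p\sum_i\|\Pi_{z_i}v\|.
\]

In the rest of this section, $m=16n^2$, so $|X_S|=n$ with probability at least $31/32$. Both $\W$ and $\V$ are unit balls, and $A_v=0$. Every loss below satisfies $f(w,0;z)=0$. Consequently $R\ge0$, and the primal and strong PD generalization errors coincide. Given $p_0\in[1/n,1]$, we take $k=\lfloor np_0\rfloor$, so that $p_0/2\le p\le p_0$.

\subsection{Proof of Part (a)}

Take $p_0=\epsilon/\sqrt2$ and
\[
f(w,v;z)=\ip wv-\|\Pi_zv\|,\qquad A_w(S)=\sqrt p\,b(X_S).
\]
By \eqref{eq:code1}, the algorithm is stable with parameter $\sqrt2p\le\epsilon$. By \eqref{eq:code2}, $R_S(A_w(S))=0$. If $|X_S|=n$, the choice $v=b(X_S)$ gives $R(A_w(S))\ge\sqrt p-\sqrt{k/m}\ge\frac34\sqrt p$. The expected generalization error is therefore at least $\sqrt p/2\ge\sqrt\epsilon/6$.

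\subsection{Proof of Parts (b) and (c)}

Take $f(w,v;z)=\ip wv-\|\Pi_zv\|^2$, for which $G=L=3$ is valid. Suppose that $A_w(S)$ is supported on the coordinates $J\subset X_S$ and has norm at most $p$, with equality when $|X_S|=n$. By \eqref{eq:code2}, $R_S(A_w(S))\le\|A_w(S)\|^2/(4p)\le p/4$. If $|X_S|=n$, the choice $v=A_w(S)/p$ gives $R(A_w(S))\ge p-k/m\ge15p/16$. Thus the expected generalization error is at least $p/2\ge p_0/4$.

For Part (b), take $p_0=(\epsilon/\sqrt2)^{1/2}$. The seed is a uniformly random $k$-subset $I$ of $[n]$. The algorithm returns $p\,e_J$ with $J=\{z_i:i\in I\}$ if this set has $k$ elements, and returns $0$ otherwise. Changing $z_i$ affects the output only if $i\in I$, which has probability $p$. The algorithm is therefore stable in expectation with parameter $\sqrt2p^2\le\epsilon$. Finally, $p_0/4\ge\sqrt\epsilon/6$.

For Part (c), take $p_0=(\epsilon/\sqrt2)^{2/3}$ and $A_w(S)=p\,b(X_S)$. The stability parameter is $\sqrt2p^{3/2}\le\epsilon$, and $p_0/4\ge\epsilon^{2/3}/6$. If $n^{-1/2}>\epsilon^{2/3}$, use instead $\W=\V=[-1,1]$, a uniform sign $z$, the loss $f=v(w-z)$, and $A_w(S)=\bar z=\frac1n\sum_iz_i$. This algorithm is $(2/n)$-argument-stable, with $R_S(\bar z)=0$ and $R(\bar z)=|\bar z|$. By H\"older's inequality, $\E|\bar z|\ge(\E\bar z^2)^{3/2}/(\E\bar z^4)^{1/2}\ge(3n)^{-1/2}$. \qed

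\section{Proof of Theorem~\ref{thm:sgda}}\label{app:sgda}

Write $g_t=g(u_t;z_{i_t})$ and $g_S(u)=\frac1n\sum_ig(u;z_i)$, and note that $\|g\|\le\sqrt2G$. For $u=(w,v)$ and $y=(w',v')$, let $\Phi_S(u,y)=F_S(w,v')-F_S(w',v)$. This function is antisymmetric and convex in $u$, and $\gap_S(u)=\max_y\Phi_S(u,y)$. It satisfies
\begin{equation}\label{eq:phi}
\Phi_S(u,y)\le\ip{g_S(u)}{u-y},\qquad|\Phi_S(u,y)|\le\sqrt2G\|u-y\|.
\end{equation}
The same facts hold for the population objective. The function $\gap$ is $\sqrt2G$-Lipschitz and at most $4GB$.

\subsection{Comparison with the Proximal Point Method}

Let $x_1=0$. Given $x_t=(w^\circ,v^\circ)$, let $x_{t+1}$ be the saddle point on $\U$ of $F_S(w,v)+\frac1{2\eta}\|w-w^\circ\|^2-\frac1{2\eta}\|v-v^\circ\|^2$. Equivalently, $x_{t+1}$ is the point of $\U$ that satisfies
\begin{equation}\label{eq:prox}
\eta\Phi_S(x_{t+1},y)\le\ip{x_t-x_{t+1}}{x_{t+1}-y}\qquad\text{for all }y\in\U .
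\end{equation}
Put $\bar x=\frac1T\sum_{t=1}^Tx_{t+1}$. Part (a) of the next lemma is standard; compare \citet{farnia2021}.

\begin{lemma}\label{lem:prox}
Let $f$ be convex-concave and let Assumption~\ref{ass:lip} hold.
\begin{enumerate}[label=(\alph*),nosep]
\item The map $S\mapsto\bar x$ is $(2\sqrt2G\eta T/n)$-argument-stable, and $\gap_S(\bar x)\le B^2/(2\eta T)$.
\item For every fixed $S$, we have $\E_A\|\bar u_T-\bar x\|\le2\sqrt2G\eta\sqrt T$. With probability at least $1-\delta$, we have $\|\bar u_T-\bar x\|\le6G\eta\sqrt{T\iota}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The right-hand side of \eqref{eq:prox} is at most $\frac12\|x_t-y\|^2-\frac12\|x_{t+1}-y\|^2$. Summing over $t$ and using convexity bounds $\gap_S(\bar x)$. Let $(x_t')$ be the sequence for a neighbor $S'$, and put $d_t=x_t-x_t'$. Add \eqref{eq:prox} for $S$ at $y=x_{t+1}'$ to \eqref{eq:prox} for $S'$ at $y=x_{t+1}$. This gives
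\[
\ip{d_{t+1}-d_t}{d_{t+1}}\le\eta(\Phi_{S'}-\Phi_S)(x_{t+1},x_{t+1}')\le\frac{2\sqrt2G\eta}n\|d_{t+1}\|.
\]
Hence $\|d_{t+1}\|\le\|d_t\|+2\sqrt2G\eta/n$, and stability follows.

(b) Put $a=\eta^2G^2$ and $r_t=\|u_t-x_t\|$. Taking $y=x_t$ in \eqref{eq:prox} gives $\|x_{t+1}-x_t\|^2\le2a$. Taking $y=u_t$ and using antisymmetry and \eqref{eq:phi} gives
\[
\|u_t-x_{t+1}\|^2\le r_t^2-2\ip{x_t-x_{t+1}}{x_{t+1}-u_t}\le r_t^2+2\eta\ip{g_S(u_t)}{u_t-x_{t+1}}.
\]
Since $r_{t+1}\le\|u_t-\eta g_t-x_{t+1}\|$, we obtain
\[
r_{t+1}^2\le r_t^2+2a+\xi_t,\qquad\xi_t=2\eta\ip{g_S(u_t)-g_t}{u_t-x_{t+1}}.
\]
The sequence $(x_t)$ is determined by $S$, so $\E_{i_t}\xi_t=0$. Thus $\E_Ar_t^2\le2aT$ for $t\le T$. The first claim now follows from
\begin{equation}\label{eq:avg}
\|\bar u_T-\bar x\|\le\bar r+\sqrt{2a},\qquad\bar r=\frac1T\sum_{t=1}^Tr_t .
\end{equation}

Given the past, $\xi_t$ lies in an interval of length $4\sqrt{2a}\,\|u_t-x_{t+1}\|$, and $\|u_t-x_{t+1}\|^2\le2r_t^2+4a$. For $\theta>0$, Hoeffding's lemma gives
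\[
\E_{i_t}\exp(\theta r_{t+1}^2)\le\exp\big((\theta+8a\theta^2)r_t^2+2a\theta+16a^2\theta^2\big).
\]
Let $\theta_t=1/(8a(T+t))$. Then $\theta_{t+1}+8a\theta_{t+1}^2\le\theta_t$ and $2a\theta_{t+1}+16a^2\theta_{t+1}^2\le1/(2T)$. By induction, $\E_A\exp(\theta_tr_t^2)\le e^{1/2}$ for $t\le T$. Since $\theta_t\ge1/(16aT)$, Jensen's inequality yields $\E_A\exp(\bar r^2/(16aT))\le e^{1/2}$. Hence $\bar r\le4\sqrt{aT\iota}$ with probability at least $1-\delta$, and \eqref{eq:avg} gives the second claim.
\end{proof}

\subsection{Proof of Part (a)}

Since $\gap\le4GB$, we may assume that $\eta T\ge B/G$ and $G\eta T\iota/n\le B$. By Lipschitz continuity,
\[
\gap(\bar u_T)\le\sqrt2G\|\bar u_T-\bar x\|+\gap_S(\bar x)+\big(\gap(\bar x)-\gap_S(\bar x)\big).
\]
Lemma~\ref{lem:prox} bounds the first two terms. Theorem~\ref{thm:gen}(d), with $\epsilon=2\sqrt2G\eta T/n$, bounds the third by $O(G\sqrt{B\epsilon\iota}+G\epsilon\iota+GB\sqrt{\iota/n})$. Under our two assumptions, the first summand dominates the others up to constants. A union bound, with $\delta/2$ for each event, proves the high-probability claim. The bound in expectation follows in the same way with $\iota=1$.

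\subsection{Proof of Part (b)}

For every $y\in\U$, we have $\|u_{t+1}-y\|^2\le\|u_t-y\|^2-2\eta\ip{g_t}{u_t-y}+2\eta^2G^2$. Summing gives
\begin{equation}\label{eq:regret}
\frac1T\sum_t\ip{g_t}{u_t-y}\le\frac{B^2}{2\eta T}+\eta G^2 .
\end{equation}
Define the vectors
\[
h(u;z)=\big(\ip{g(u;z)}u,\ Bg(u;z)\big),\qquad H(S;z)=\frac1T\sum_th(u_t;z).
\]
Then $\|h\|\le2GB$, and $h$ is $2(G+LB)$-Lipschitz in $u$. Moreover, $\ip{g(u;z)}{u-y}=\ip{h(u;z)}{(1,-y/B)}$ and $\|(1,-y/B)\|\le\sqrt2$. Convexity, the population version of \eqref{eq:phi}, and \eqref{eq:regret} therefore give
\begin{equation}\label{eq:decomp}
\gap(\bar u_T)\le\max_y\frac1T\sum_t\ip{\E_zg(u_t;z)}{u_t-y}\le\frac{B^2}{2\eta T}+\eta G^2+\sqrt2\|Z_1\|+\sqrt2\|Z_2\|,
\end{equation}
where
\[
Z_1=\frac1T\sum_t\Big(\frac1n\sum_jh(u_t;z_j)-h(u_t;z_{i_t})\Big),\qquad Z_2=\E_zH(S;z)-\frac1n\sum_jH(S;z_j).
\]

Given $S$, the vector $Z_1$ is an average of $T$ martingale differences of norm at most $4GB$. The Hilbert-space Azuma inequality \citep{pinelis1994} gives $\Pr(\|Z_1\|\ge r)\le2\exp(-Tr^2/(32G^2B^2))$. Hence $\E\|Z_1\|=O(GB/\sqrt T)$, and $\|Z_1\|=O(GB\sqrt{\iota/T})$ with probability at least $1-\delta/3$.

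To bound $Z_2$, condition on the indices and let $N_i$ be the number of $t\le T$ with $i_t=i$. The operator $g(\cdot;z)$ is monotone and $L$-Lipschitz, so $u\mapsto u-\eta g(u;z)$ is $\sqrt{1+L^2\eta^2}$-Lipschitz. As in \citet{lei2021}, compare two runs whose samples differ at position $i$. A step with $i_t\ne i$ multiplies their distance by at most this factor. A step with $i_t=i$ adds at most $2\sqrt2G\eta$. Thus changing $z_i$ moves $H(S;z)$ by at most
\[
\beta_i=4\sqrt2\,\kappa\eta N_i .
\]
Apply Lemma~\ref{lem:second} to $Y_j=H(S;z_j)$. Since $\|\E_jY_j-\E_zH(S;z)\|\le\beta_j$, we get
\[
\E_S\|Z_2\|\le\frac{2GB}{\sqrt n}+2\Big(\frac1n\sum_i\beta_i^2\Big)^{1/2}.
\]
For $T\ge n$ we have $\E N_i^2\le2T^2/n^2$ and $\eta G^2\le\kappa\eta T/n$. Substituting into \eqref{eq:decomp} proves the bound in expectation.

Finally, Chernoff's inequality and a union bound give $\max_iN_i\le2T/n+2\log(3n/\delta)$ with probability at least $1-\delta/3$. The indices are independent of $S$. For each such index sequence, we may therefore apply Lemma~\ref{lem:conc} to $Z_2$, with $\beta=\max_i\beta_i$, $M=2GB$ and failure probability $\delta/3$. With \eqref{eq:decomp}, this proves the high-probability bound. \qed

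\section{Proof of Theorem~\ref{thm:sgdalow}}\label{app:sgdalow}

In Parts (a) and (b), $z$ is uniform on $[m]$. Since $\Err$ is a supremum over problems, we may let $m\to\infty$ with $n,\eta,T$ fixed.

\subsection{Proof of Part (a)}

We design a problem on which the proximal iterates produce the encoding of Appendix~\ref{app:code}. Set
\[
\tau=\min\{\eta T,\sqrt n\},\qquad\alpha=\frac\tau{\eta T},\qquad k=\lceil\tau/2\rceil,\qquad p=\frac kn,\qquad\beta=\frac1{2\sqrt{nk}} .
\]
Since $\tau\ge1$, we have $\tau/2\le k\le\tau$. Let $w=(a,q)\in\R^m\times\R^\J$ and $v\in\R^\J$ range over unit balls. Writing $\mathbf 1_X$ for the indicator vector of $X$, define
\begin{align*}
\Lambda(a,q)&=\max\Big\{0,\ \max_{X\subset[m],\,|X|=n}\Big(\frac{\ip{\mathbf 1_X}a}{2n}-\beta\ip{b(X)}q\Big)\Big\},\\
f(w,v;z)&=\alpha\big(\Lambda(a,q)-a_z\big)+\ip qv-\|\Pi_zv\|.
\end{align*}
The function $\Lambda$ is convex and $1$-Lipschitz. Hence $f$ is convex-concave and satisfies Assumption~\ref{ass:lip} with $G=3$. We have $R(0)=0$. Using $\Lambda\ge0$, $|\E_za_z|\le m^{-1/2}$ and \eqref{eq:code1}, we get
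\begin{equation}\label{eq:Rlow}
R(w)-\min R\ge\|q\|-2\sqrt{k/m}\qquad\text{for all }w\in\W .
\end{equation}

Suppose that $|X_S|=n$. Put $\zeta=(\mathbf 1_{X_S}/(2n),\ \beta b(X_S))$ and let $0\le s\le\tau$. Both components of $s\zeta$ have norm at most $1/2$, so $s\zeta\in\W$. We make two observations.

First, $s\beta\le2k\beta=\sqrt p$. By \eqref{eq:code2}, $v=0$ maximizes $F_S(s\zeta,\cdot)$.

Second, let $|X|=n$ and $d=|X_S\setminus X|$. The inner product $\ip{b(X)}{b(X_S)}$ is the probability that a uniform $k$-subset of $X_S$ avoids $d$ given elements, so it is at least $1-dp$. As $\beta^2p=1/(4n^2)$, the term of $\Lambda(s\zeta)$ indexed by $X$ is at most
\[
s\Big(\frac{n-d}{4n^2}-\beta^2(1-dp)\Big)=s\Big(\frac1{4n}-\beta^2\Big).
\]
This value is nonnegative and is attained by $X=X_S$. Thus $(\mathbf 1_{X_S}/(2n),-\beta b(X_S))$ is a subgradient of $\Lambda$ at $s\zeta$. It follows that $-\alpha\zeta$ is a subgradient of $F_S(\cdot,0)$ there.

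The two observations imply $\Phi_S((s\zeta,0),y)\le\ip{(-\alpha\zeta,0)}{(s\zeta,0)-y}$ for all $y\in\U$. Therefore $x_{t+1}=(\alpha\eta t\zeta,0)$ satisfies \eqref{eq:prox} for $1\le t\le T$. The $q$-component of $\bar x$ then has norm at least $\tau\beta/2\ge\frac14\sqrt{\tau/n}$. By Lemma~\ref{lem:prox}(b), the $q$-component of $\bar u_T$ satisfies
\[
\E_A\|\bar q_T\|\ge\tfrac14\sqrt{\tau/n}-6\sqrt2\,\sigma .
\]
As $m\to\infty$, the probability that $|X_S|=n$ tends to one. Part (a) follows from \eqref{eq:Rlow}.

\subsection{Proof of Part (b)}

Here the iterates record the sequence of examples drawn. Put
\[
\nu=\min\{1,1/\sigma\},\qquad\tilde\eta=\nu\eta,\qquad\gamma=\tilde\eta\sqrt T=\min\{\sigma,1\},\qquad t_0=\lceil T/4\rceil .
\]
The primal variable $q$ ranges over a unit ball, with one coordinate for each word $\omega$ of length $1,\dots,T$ over the alphabet $[m]$. For the empty word, let $q_\emptyset$ denote the constant $\tilde\eta/2$. Define the convex function
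\[
N(q;z)=\max_{0\le|\omega|<T}\Big(\tfrac12q_\omega-q_{\omega z}\Big),
\]
where $\omega z$ is $\omega$ followed by $z$. It is $(\sqrt5/2)$-Lipschitz. We have $N(0;z)=\tilde\eta/4$ and $N(q;z)\ge\tilde\eta/4-q_z$, so
\begin{equation}\label{eq:Npop}
\E_zN(q;z)-\E_zN(0;z)\ge-m^{-1/2}.
\end{equation}

Let $\omega_t=z_{i_1}\cdots z_{i_t}$. For $t\ge1$, say that $q$ has \emph{shape $t$} if $q_{\omega_t}=\tilde\eta$, $q_{\omega_s}\in[0,\tilde\eta/2]$ for $1\le s<t$, and all other coordinates vanish. For $t\le T$, such a vector has norm at most $\gamma\le1$. At $q=0$, the unique maximizer in $N(q;z)$ is the empty word. At a vector of shape $t<T$, it is $\omega_t$, whose value is $\tilde\eta/2$, while all other values are at most $\tilde\eta/4$. Hence SGD on $N$ with step size $\tilde\eta$ has iterates
\[
q_1^\circ=0,\qquad q_{t+1}^\circ=\frac{\tilde\eta}2\sum_{s=1}^{t-1}e_{\omega_s}+\tilde\eta\,e_{\omega_t}.
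\]
For a word $X$ of length $t_0$, let $Q_X$ project onto the words with prefix $X$, including $X$ itself. Write $z\in X$ if the letter $z$ occurs in $X$. Put $X^*=\omega_{t_0}$ and $Q=Q_{X^*}$. For $t_0\le s\le T/2$, the coordinate $\omega_s$ of $\bar q^\circ=\frac1T\sum_{t=1}^Tq_t^\circ$ is at least $\tilde\eta/4$. There are at least $(T-1)/4\ge T/8$ such $s$. Therefore
\begin{equation}\label{eq:ideal}
\|Q\bar q^\circ\|\ge\gamma/12 .
\end{equation}
Below, the subgradient of a norm at the origin is taken to be zero.

\paragraph{The first claim.}
Let $\theta=\min\{1,T/n\}$ and $\mu=\theta/50$. The dual variable has one coordinate for each word $X$ of length $t_0$, and $\V=\{v\ge0:\|v\|\le1\}$. Let $P_z$ project onto the coordinates $X$ with $z\in X$. Take $f=\nu\tilde f$, where
\[
\tilde f(q,v;z)=N(q;z)+\mu\sum_Xv_X\|Q_Xq\|-\|P_zv\|.
\]
This loss is convex-concave and satisfies Assumption~\ref{ass:lip} with $G=3$. SGDA on $f$ with step size $\eta$ coincides with SGDA on $\tilde f$ with step size $\tilde\eta$.

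We first describe the trajectory. For $t\le t_0$, all the vectors $Q_Xq_t$ vanish, so $v_{t+1}=0$ and $q_{t+1}=q_{t+1}^\circ$. We claim that for $t>t_0$, the vector $q_t$ has shape $t-1$ and $v_t=y_te_{X^*}$ with $y_t\in[0,1]$. This holds for $t=t_0+1$. If it holds for some $t\le T$, then $\|Qq_t\|\ge\tilde\eta$. The coupling term thus subtracts from $Qq_t$ the fraction $\tilde\eta\mu y_t/\|Qq_t\|\le\mu\le1/2$ of itself. The term $N$ subtracts $\tilde\eta/2$ from the coordinate $\omega_{t-1}$ and adds $\tilde\eta$ to the coordinate $\omega_t$. The result has shape $t$ and needs no projection. The dual gradient is supported on $X^*$, and
\[
y_{t+1}=\mathrm{Proj}_{[0,1]}\Big(y_t+\tilde\eta\mu\|Qq_t\|-\tilde\eta\,\mathbb I[z_{i_t}\in X^*,\ y_t>0]\Big).
\]
This proves the claim. The gradients of $N$ along $(q_t)$ and $(q_t^\circ)$ agree, so
\begin{equation}\label{eq:drag}
\|\bar q_T-\bar q^\circ\|\le\tilde\eta\mu\sum_{t=t_0+1}^Ty_t .
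\end{equation}

We next show that repeated examples keep $y_t$ small. Let $\pi$ be the fraction of $j\in[n]$ with $z_j\in X^*$. The number of distinct indices among $i_1,\dots,i_{t_0}$ is at most $k_0=\min\{n,t_0\}$, and its mean is at least $n(1-e^{-t_0/n})\ge k_0/2$. It is therefore at least $k_0/4$ with probability at least $1/3$. On this event, $\pi\ge\theta/16\ge2\mu$. Condition on $S$ and on indices $i_1,\dots,i_{t_0}$ in this event. For $t>t_0$,
\[
\E_{i_t}y_{t+1}^2\le y_t^2+2\tilde\eta y_t(\mu-\pi)+\tilde\eta^2(\mu^2+\pi)\le y_t^2-\tilde\eta\pi y_t+2\tilde\eta^2\pi .
\]
Summing from $y_{t_0+1}=0$ gives $\sum_t\E y_t\le2\tilde\eta T$. By \eqref{eq:ideal} and \eqref{eq:drag}, the conditional mean of $\|Q\bar q_T\|$ is at least $\gamma/12-2\mu\gamma^2\ge\gamma/24$. Its unconditional mean is thus at least $\gamma/72$.

Finally, the choice $v=e_{X^*}$ and \eqref{eq:Npop} give
\[
R(\bar q_T)-R(0)\ge\nu\big(\mu\|Q\bar q_T\|-T/m-m^{-1/2}\big).
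\]
Letting $m\to\infty$ yields $\Err\ge\nu\mu\gamma/72$. Since $\nu\gamma=\min\{\sigma,1/\sigma\}$, this is the first claim.

\paragraph{The second claim.}
Take $\V=\{0\}$ and $f(q;z)=\nu N(q;z)+\|\sum_{X:z\notin X}Q_Xq\|$, which is convex and $3$-Lipschitz. If $T\ge4n\log(2n)$, then with probability at least $1-ne^{-t_0/n}\ge1/2$ every index is drawn in the first $t_0$ steps. On this event the second term vanishes at every step, so $q_t=q_t^\circ$. By \eqref{eq:Npop} and \eqref{eq:ideal},
\[
R(\bar q_T)-R(0)\ge(1-T/m)\gamma/12-m^{-1/2}.
\]
The excess risk is always nonnegative, so letting $m\to\infty$ gives $\Err\ge\gamma/24$.

\subsection{Proof of Part (c)}

We use two standard examples with $\W=[0,1]$ and $\V=\{0\}$. For $f=-\mu w$ with $\mu=\min\{1,1/(\eta T)\}$, we have $\bar w_T\le1/2$, so $\Err\ge\mu/2$. For $f=|w-\hat\eta/6|$ with $\hat\eta=\min\{\eta,1\}$, the iterates alternate between $0$ and $\hat\eta$. If $T\ge2$, then $\bar w_T\ge\hat\eta/3$ and so $\Err\ge\hat\eta/6$. If $T=1$, the output is $0$ and $f=-w$ gives $\Err\ge1$.

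Put $r=n^{-1/3}$. By these examples, we may assume that $\eta T>1/r$ and $\eta<r$, which imply $\sqrt T>1/r$. If $\sigma\le r/72$, Part (a) gives $\Err\ge r/4-r/8=r/8$. If $\sigma>r/72$, we apply Part (b) in three cases.
\begin{itemize}
\item If $T\le n$, then $T\sigma/n=\eta T\sqrt T/n\ge r$ and $T/(n\sigma)=\sqrt T/(n\eta)\ge r$. The first claim gives $\Err=\Omega(r)$.
\item If $n<T<4n\log(2n)$, then $1/\sigma\ge n^{-1/6}/(2\sqrt{\log(2n)})=\Omega(r)$. The first claim again gives $\Err=\Omega(r)$.
\item If $T\ge4n\log(2n)$, the second claim gives $\Err=\Omega(r)$.
\end{itemize}
All implied constants are universal, which proves Part (c). \qed

\end{document}
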